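# SUPERLINEAR CONVERGENCE OF AN INTERIOR-POINT METHOD WITHOUT A SLATER POINT: A THRESHOLD FOR THE CENTERING PARAMETER

Claude

*Autonomous unpublished manuscript*

#### Abstract

Ralph and Wright proved that their interior-point method for monotone variational inequalities converges superlinearly when the active constraint gradients are dependent, provided that a Slater point exists and the iterates have a limit point. We ask whether these two provisos can be dropped while keeping strict complementarity, a second-order condition, and the usual smoothness and nonsingularity assumptions. The answer depends on the centering parameter $\sigma$ of the safe steps. If $\sigma$ is bounded by a constant below $1/3$, three changes to the step-length rules give superlinear convergence from every starting point, with no constraint qualification and no regularization. If $\sigma\in[1/3,1/2]$, no step-length rule that respects the method's neighborhood and its acceptance test for fast steps can achieve this. On a problem in one variable, from an open set of starting points, the duality measure at iteration $k$ stays above a multiple of $k^{-2}$. For the unmodified method with a Slater point, the limit point assumption is redundant for polynomial data but not for analytic data.

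AMS(MOS) subject classifications. 90C33, 90C51, 90C25

## 1. Introduction

Let $\Phi:\mathbb R^n\to\mathbb R^n$ be monotone, and let the components of $g:\mathbb R^n\to\mathbb R^m$ be convex. Our subject is the variational inequality

$$
\text{find } z\in\mathcal C=\{z\mid g(z)\le0\}\ \text{ with }\ (z'-z)^T\Phi(z)\ge0\ \text{ for all } z'\in\mathcal C, \tag{1}
$$

which is a convex program when $\Phi$ is a gradient. Its optimality conditions are

$$
f(z,\lambda):=\Phi(z)+Dg(z)^T\lambda=0,\quad r(z,y):=y+g(z)=0,\quad (\lambda,y)\ge0,\quad \lambda^Ty=0. \tag{2}
$$

A primal-dual interior-point method keeps $(\lambda,y)>0$ and searches along solutions of

$$
\begin{bmatrix}D_zf&Dg^T&0\\-Dg&0&-I\\0&Y&\Lambda\end{bmatrix}
\begin{bmatrix}\Delta z\\ \Delta\lambda\\ \Delta y\end{bmatrix}
=\begin{bmatrix}-f\\ r\\ -\Lambda Ye+\sigma\mu e\end{bmatrix}. \tag{3}
$$

Here $\Lambda=\operatorname{diag}(\lambda)$, $Y=\operatorname{diag}(y)$, $e=(1,\dots,1)^T$, and $\mu=\lambda^Ty/m$. The number $\sigma$ is the centering parameter, and $\sigma=0$ gives the affine-scaling step.

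The method of Ralph and Wright [7] takes a *fast* step with $\sigma=0$ when this reduces $\mu$ by a fixed factor. Otherwise it takes a *safe* step with $\sigma\in(0,\frac12]$. In [8] they proved superlinear convergence with no condition on the rank of the active constraint gradients. Their theorem retains the Slater condition, which excludes exactly the dependences that have nonnegative coefficients. It also assumes that the iterates have a limit point, a hypothesis on the run and not on the problem. Does superlinear convergence survive arbitrary dependence, with nothing assumed about the iterates?

We keep strict complementarity, second-order sufficiency, and the smoothness and nonsingularity conditions of [8]; see Section 2.2. If the safe steps use $\sigma\le\sigma_{\max}<\frac13$, the answer is yes, after changes that affect only the step lengths. If they use $\sigma\in[\frac13,\frac12]$, the answer is no for every choice of step lengths compatible with the method's neighborhood and fast-step test. We also show that the unmodified method can diverge even when a Slater point exists, although it cannot do so for polynomial data.

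The threshold can be explained as follows. Without a Slater point the multiplier set is unbounded, and short safe steps let $\|\lambda\|$ grow like $\mu^{-\sigma/(1-\sigma)}$. We prove that, once $(1+\|\lambda\|)^2\mu$ is small, the affine-scaling step at an iterate satisfies

$$
(\Delta z,\Delta y)=O(\mu),\qquad \Delta\lambda=O\big((1+\|\lambda\|)^2\mu\big), \tag{4}
$$

and that the square cannot be improved. Fast steps can therefore take over when $\sigma/(1-\sigma)<\frac12$. For bounded multipliers, (4) is the $O(\mu)$ estimate of [8].

No such threshold appears for linear complementarity problems, where the algorithm of Wright [14] needs no strictly feasible point. For nonlinear problems, the local analyses of Wright [15] and of Vicente and Wright [12] assume the Mangasarian–Fromovitz condition. Yamashita and Yabe [16] assume instead that the multiplier iterates are bounded. Stabilized Newton methods converge superlinearly near a solution without a constraint qualification (Hager [4], Fernández and Solodov [1]), but they regularize the subproblem. The well-known failure of line-search methods found by Wächter and Biegler [13] involves a nonconvex feasible set.

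The closest work on unbounded multiplier sets is that of Haeser, Hinder, and Ye [3], who extend results of Mizuno, Todd, and Ye [6]. They show that the multipliers stay bounded if infeasibility and $\mu$ decrease at the same rate. If infeasibility decreases faster, as the standard step (3) encourages, the multipliers diverge on convex problems without interior. In these terms, the critical rate for superlinear convergence turns out to be infeasibility of order $\mu^{3/2}$. We know of no earlier superlinear convergence theorem for the unregularized step (3), with nonlinear constraints, that assumes neither a constraint qualification nor bounded iterates.

## 2. The Algorithm

This section fixes the notation and assumptions, describes the original and modified algorithms, and states the results.

### 2.1. Notation

We write $w=(z,\lambda,y)$ and $w(\alpha)=w+\alpha\Delta w$. The values of $\mu$, $f$, and $r$ at $w(\alpha)$ are $\mu(\alpha)$, $f(\alpha)$, and $r(\alpha)$, and their values at the iterate $w^k$ are $\mu_k$, $f^k$, and $r^k$. Norms are Euclidean, and $v_+$ is the positive part of $v$. The relation $a_k\asymp b_k$ means that $a_k/b_k$ lies between positive constants for large $k$. We set

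$$
L=1+\|\lambda\|,\qquad \eta=L^2\mu .
$$

For the solution $(z^*,\lambda^*,y^*)$ of Assumption 3 below, let

$$
\mathcal B=\{i\mid\lambda_i^*>0\},\quad \mathcal N=\{i\mid y_i^*>0\},\quad d=z-z^*,\quad A=Dg(z^*),\quad H(\lambda)=D_zf(z^*,\lambda).
$$

The rows of $A$ indexed by $\mathcal B$ form $A_{\mathcal B}$, and $P$ is the orthogonal projector onto $\ker A_{\mathcal B}$. Constants implied by $O(\cdot)$ may depend on the problem, the parameters, and the starting point, but not on the current point.

### 2.2. Assumptions

The following are our *standing assumptions*. They are in force throughout Sections 3 and 4.

**Assumption 1.** The mapping $\Phi$ is monotone and $C^1$, and every $g_i$ is convex and $C^2$.

**Assumption 2.** For all $z$ and all $\lambda>0$, the matrix $D_zf(z,\lambda)$ is positive definite on $\ker Dg(z)$.

These two assumptions make the matrix in (3) nonsingular whenever $(\lambda,y)>0$.

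**Assumption 3.** Problem (2) has a solution with $\lambda^*+y^*>0$.

**Assumption 4.** The derivatives $D\Phi$ and $D^2g_i$ are Lipschitz continuous near $z^*$.

**Assumption 5.** We have $h^TH(\lambda^*)h>0$ for all nonzero $h\in\ker A_{\mathcal B}$.

In [8] the second-order condition is phrased as invertibility of the projected matrix, for every multiplier. We ask for positive definiteness, for one multiplier. Invertibility and positive definiteness coincide here when $D\Phi(z^*)$ is symmetric.

A *Slater point* is a vector $\bar z$ with $g(\bar z)<0$. We assume that one exists only where we say so.

### 2.3. Statement of the Algorithm

The neighborhoods are those of [8]:

$$
\Omega(\gamma,\beta)=\{w\mid(\lambda,y)>0,\ \ \|f\|\le\beta\mu,\ \ \|r\|\le\beta\mu,\ \ \lambda_iy_i\ge\gamma\mu\text{ for all }i\}. \tag{5}
$$

The parameters satisfy

$$
\begin{gathered}
\chi,\hat\tau\in(0,1),\quad \bar\alpha\in(0,1],\quad 0<\bar\sigma\le\sigma_{\max}\le\tfrac12,\quad 0<\gamma_{\min}<\gamma_{\max}\le\tfrac12,\quad \beta_{\min}>0,\\
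\bar\gamma\in(0,\tfrac12),\quad 0<\rho<(\bar\gamma/2)^{1/\hat\tau},\quad 0<p<1-\sigma_{\max},\quad K>0 .
\end{gathered}
$$

In particular, $\rho<\frac14$. For $t=0,1,\dots$, define

$$
\gamma(t)=\gamma_{\min}+\bar\gamma^t(\gamma_{\max}-\gamma_{\min}),\qquad \beta(t)=\beta_{\min}\prod_{j=1}^t(1+\bar\gamma^j),\qquad \Omega_t=\Omega(\gamma(t),\beta(t)).
$$

All these sets lie in $\Omega=\Omega(\gamma_{\min},\beta_{\max})$, where $\beta_{\max}=\beta_{\min}\exp(3/2)$. We start with $t=0$ and $w^0\in\Omega_0$. Any point with $(\lambda,y)>0$ qualifies for suitable parameters. An iteration of the *modified algorithm* proceeds as follows.

**Fast step.** Solve (3) with $\sigma=0$, and set

$$
\alpha^0=1-\eta^{\hat\tau}/\bar\gamma^{\,t}. \tag{6}
$$

If $\alpha^0>0$, let $\alpha$ be the first of $\alpha^0,\chi\alpha^0,\chi^2\alpha^0,\dots$ with $w(\alpha)\in\Omega_{t+1}$. If in addition $\mu(\alpha)\le\rho\mu$, move to $w(\alpha)$, increase $t$ by one, and end the iteration.

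**Safe step.** Otherwise choose $\sigma\in[\bar\sigma,\sigma_{\max}]$ and $\alpha^0\in[\bar\alpha,1]$, and solve (3). Move to $w(\alpha)$ for the first $\alpha$ among $\alpha^0,\chi\alpha^0,\dots$ such that $w(\alpha)\in\Omega_t$ and

$$
\mu(\alpha)\le(1-\alpha)^p\mu, \tag{7}
$$

$$
\|f(\alpha)-(1-\alpha)f\|\le K\alpha/(1+\|z\|). \tag{8}
$$

The *original algorithm* of [7, 8] has $\mu$ in place of $\eta$ in (6). In place of (7) and (8) it uses the test

$$
\mu(\alpha)\le[1-\alpha\kappa(1-\sigma)]\mu,\qquad\text{where }\kappa\in(0,1-\rho). \tag{9}
$$

Both algorithms are well defined. The fast search ends because $\Omega_t$ lies in the interior of $\Omega_{t+1}$. For the safe search, (3) gives

$$
\begin{gathered}
\lambda_i(\alpha)y_i(\alpha)=(1-\alpha)\lambda_iy_i+\alpha\sigma\mu+\alpha^2\Delta\lambda_i\Delta y_i,\\
f(\alpha)=(1-\alpha)f+o(\alpha),\qquad r(\alpha)=(1-\alpha)r+o(\alpha),
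\end{gathered} \tag{10}
$$

uniformly on compact subsets of $\Omega_t$. On such a subset, each test holds with a margin of at least $c\alpha-o(\alpha)$ for some $c>0$. Safe step lengths are therefore bounded away from zero on compact subsets of $\Omega_t$.

### 2.4. Convergence Results

The choice $p>\frac23$ in our main theorem is available exactly when $\sigma_{\max}<\frac13$.

**Theorem 2.1.** *Let the standing assumptions hold, and suppose that either $p>\frac23$ or a Slater point exists. From any $w^0\in\Omega_0$, the modified algorithm takes only finitely many safe steps. Its iterates converge to a strictly complementary solution $\hat w$, and*

$$
\frac{\log\mu_{k+1}}{\log\mu_k}\to1+\hat\tau,\qquad \|w^k-\hat w\|=O(\mu_k).
$$

The bound $\frac13$ is sharp. Consider the problem

$$
\min_{x\in\mathbb R}\ x\quad\text{subject to}\quad \tfrac12x^2\le0,\quad -x\le0 . \tag{11}
$$

It satisfies the standing assumptions with $\lambda^*=(1,1)$, since both kernels in those assumptions are trivial.

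**Theorem 2.2.** *For problem (11) and any parameter values, there is a nonempty open set $\mathcal U\subset\Omega_0$ with the following property. Let $w^0\in\mathcal U$, and let $w^{k+1}=w^k+\alpha_k\Delta w^k\in\Omega$, where $\alpha_k\in(0,1]$ and $\Delta w^k$ solves (3) with $\sigma=\sigma_k$. Suppose that for each $k$ either $\sigma_k\in[\frac13,\frac12]$, or else $\sigma_k=0$ and $\mu_{k+1}\le\rho\mu_k$. Then the second alternative never occurs, and*

$$
\inf_k\|\lambda^k\|^2\mu_k>0,\qquad \liminf_{k\to\infty}k^2\mu_k>0 .
$$

*For the original algorithm, started in $\mathcal U$ with a constant $\sigma\in[\frac13,\frac12]$, we have*

$$
\|\lambda^k\|\asymp k,\qquad \mu_k\asymp k^{-(1-\sigma)/\sigma}.
$$

The last theorem concerns the limit point assumption in the setting of [8]. The problem

$$
\min_{(x,v)\in\mathbb R^2}\ \log\cosh x+v\quad\text{subject to}\quad -v\le0 \tag{12}
$$

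satisfies the standing assumptions and has a Slater point.

**Theorem 2.3.** *(i) Let the standing assumptions hold and let a Slater point exist. Suppose that $\mathcal C$ is bounded, or $\Phi$ is strongly monotone, or $\Phi$ and $g$ are polynomial. Then the iterates of the original algorithm are bounded, and $\mu_k\to0$.*

*(ii) Apply the original algorithm to (12), with any parameters and with $\sigma$ and $\alpha^0$ constant in the safe steps. Let $\lambda^0=1$ and $y^0=v^0=\mu_0$. For almost every $\mu_0\in(1/\beta_{\min},2/\beta_{\min})$, and all $|x^0|$ sufficiently large depending on $\mu_0$, we have $|x^k|\to\infty$ and $\mu_k>1/\beta_{\min}$ for all $k$.*

## 3. Bounds on the Iterates

Here we show that $\mu_k\to0$ and bound the growth of the multipliers. Define

$$
G(z)=\Phi(z)^Td,\qquad \psi(z)=(\Phi(z)-\Phi(z^*))^Td+(\lambda^*)^T\big(g(z)-g(z^*)-Ad\big).
$$

Monotonicity, convexity, and the conditions (2) at the solution give

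$$
\psi(z)\ge0,\qquad G(z)=\psi(z)-(\lambda^*)^Tg(z). \tag{13}
$$

**Lemma 3.1.** *There is $c_0>0$ such that, for all $z$,*

$$
c_0\min(\|d\|,\|d\|^2)\le G(z)_++\|g(z)_+\| .
$$

*Proof.* Suppose that the right-hand side is $o(\|d\|^2)$ along a sequence with $0\ne d\to0$. By (13),

$$
\psi(z)+\sum_{i\in\mathcal B}\lambda_i^*|g_i(z)|=G(z)+2(\lambda^*)^Tg(z)_+=o(\|d\|^2).
$$

Taylor's theorem gives $\psi(z)\ge\frac12d^TH(\lambda^*)d+o(\|d\|^2)$. A limit point $h$ of $d/\|d\|$ thus satisfies $A_{\mathcal B}h=0$ and $h^TH(\lambda^*)h\le0$, contrary to Assumption 5. The inequality therefore holds in a ball around $z^*$.

For $s\in[0,1]$ we have $G(z^*+sd)\le sG(z)$ and $g(z^*+sd)\le sg(z)$. Choosing $s$ so that $z^*+sd$ lies on the boundary of the ball extends the inequality to all $z$, with a smaller constant. ∎

Comparing an iterate with a combination of the starting point and a solution is a standard device in linear programming [5]. The next lemma is a nonlinear version, which needs only a one-sided relation between the residuals.

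**Lemma 3.2.** *Let $\bar w$ satisfy $\bar\lambda\ge0$ and $\bar y>0$, and let $\bar f$ and $\bar r$ be its residuals. There is a constant $\bar C$ such that*

$$
\theta\lambda^T\bar y+(1-\theta)\big(G(z)+\lambda^Ty^*\big)\le(f-\theta\bar f)^Td+m\mu+\theta\bar C \tag{14}
$$

*whenever $w\in\Omega$, $\mu\le\mu_0$, $\theta\in[0,1]$, and $r\ge\theta\bar r$.*

*Proof.* Assumption 1 implies that

$$
(f-\bar f)^T(z-\bar z)\ge(\lambda-\bar\lambda)^T(g(z)-g(\bar z)).
$$

Substitute $g(z)=r-y$ and $g(\bar z)=\bar r-\bar y$. Since $f$ and $r$ are bounded and $\bar\lambda^Ty\ge0$, we obtain

$$
\lambda^T\bar y\le(f-\bar f)^Td-\lambda^T(r-\bar r)+m\mu+\bar C .
$$

Convexity gives $Dg(z)d\ge g(z)-g(z^*)=r-y+y^*$, and hence

$$
G(z)+\lambda^Ty^*\le f^Td-\lambda^Tr+m\mu .
$$

Add these two bounds with weights $\theta$ and $1-\theta$, and discard the term $-\lambda^T(r-\theta\bar r)\le0$. ∎

Because $g$ is convex, every step from (3) satisfies $r(\alpha)\ge(1-\alpha)r$. For either algorithm and $j\le k$, it follows that

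$$
r^k\ge\theta_{jk}r^j,\qquad\text{where }\ \theta_{jk}=\prod_{i=j}^{k-1}(1-\alpha_i). \tag{15}
$$

**Lemma 3.3.** *For either algorithm, suppose that $\mu_k\not\to0$. Then all but finitely many steps are safe, $\|z^k\|\to\infty$, and $G(z^k)=O(\|d^k\|)$. Moreover, for each sufficiently large $j$,*

$$
\liminf_{k\to\infty}\frac{(f^k-\theta_{jk}f^j)^Td^k}{(1-\theta_{jk})\|d^k\|}\ge c_0 . \tag{16}
$$

*Proof.* The sequence $\mu_k$ decreases to a positive limit. Hence there are finitely many fast steps, and (7) or (9) gives $\sum\alpha_k<\infty$. For each large $j$, the numbers $\theta_{jk}$ with $k>j$ therefore lie in a compact subinterval of $(0,1)$. By (15), we may apply (14) with $\bar w=w^j$ and $\theta=\theta_{jk}$.

Suppose that a subsequence of $\{z^k\}$ is bounded. Along it, $\lambda^k$ is bounded by (14), and so is $y^k=r^k-g(z^k)$. The products $\lambda_i^ky_i^k$ are bounded away from zero. The subsequence thus lies in a compact subset of the final $\Omega_t$, which contradicts $\alpha_k\to0$. Hence $\|z^k\|\to\infty$.

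For large $k$, Lemma 3.1 and (14) now give

$$
c_0\|d^k\|-\beta_{\max}\mu_0\le G(z^k)\le\frac{(f^k-\theta_{jk}f^j)^Td^k}{1-\theta_{jk}}+O(1),
$$

and the remaining claims follow. ∎

**Theorem 3.4.** *The modified algorithm has $\mu_k\to0$. So does the original algorithm if $\mathcal C$ is bounded, or $\Phi$ is strongly monotone, or $\Phi$ and $g$ are polynomial.*

*Proof.* Suppose that $\mu_k\not\to0$. For the modified algorithm and large $j$, we use (8) and the identity $\sum_{i=j}^{k-1}\alpha_i\theta_{i+1,k}=1-\theta_{jk}$ to obtain

$$
\|f^k-\theta_{jk}f^j\|\le(1-\theta_{jk})\sup_{i\ge j}\frac K{1+\|z^i\|}.
$$

The supremum is less than $c_0$ for large $j$, contradicting (16).

For the original algorithm, let $h$ be a limit point of $d^k/\|d^k\|$. Since $g(z^k)$ is bounded above, convexity gives $z^*+sh\in\mathcal C$ for all $s\ge0$. Since $G(z^k)=O(\|d^k\|)$, monotonicity shows that $h^T\Phi(z^*+sh)$ is bounded above for $s\ge0$. These facts exclude the first two cases.

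In the polynomial case, they force $g_i(z^*+sh)$ to be affine in $s\in\mathbb R$, and $h^T\Phi(z^*+sh)$ to be constant. Letting $s\to\pm\infty$ in

$$
g_i(z^*+sh)\ge g_i(z)+Dg_i(z)(sh-d)
$$

shows that $Dg(z)h$ does not depend on $z$.

Next put $\Phi_s=\Phi(z^*+sh)-\Phi(z^*)$. Since $h^T\Phi_s=0$, monotonicity gives

$$
\Phi_s^Td\le(\Phi(z)-\Phi(z^*))^T(d-sh)\quad\text{for all }z\text{ and }s.
$$

Taking for $d$ the coordinate vectors and their negatives yields $\Phi_s=O(1+|s|)$, so that $\Phi_s=sb$ for some vector $b$. Letting $s\to\pm\infty$ then gives $h^T(\Phi(z)-\Phi(z^*))=-b^Td$.

Thus $h^Tf$ is affine in $(z,\lambda)$, and (3) implies that $h^Tf^k=\theta_{jk}h^Tf^j$. The numerator in (16) is then $o(\|d^k\|)$ along a subsequence, a contradiction. ∎

**Lemma 3.5.** *For either algorithm, suppose that $\mu_k\to0$. There is a constant $C_1$ such that all iterates with $k$ large satisfy*

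$$
\|d\|\le C_1\mu^{1/2},\qquad y_i\le C_1\mu\ \ (i\in\mathcal B),\qquad \lambda_i\le C_1\mu\ \ (i\in\mathcal N). \tag{17}
$$

*If a Slater point exists, then $\lambda^k=O(1)$. Otherwise $\theta_{0k}\lambda^k=O(\mu_k)$.*

*Proof.* If $\bar z$ is a Slater point, take $\bar w=(\bar z,0,-\frac12g(\bar z))$. Then $\bar r<0$, so $r^k\ge\theta\bar r$ when $\theta$ is a suitable fixed positive multiple of $\mu_k$.

If there is no Slater point, some nonzero $v\ge0$ satisfies $v^Tg(z)\ge0$ for all $z$ [9, Theorem 21.1]. Take $\bar w=w^0$ and $\theta=\theta_{0k}$. By (15),

$$
\theta v^Ty^0\le\theta v^Tr^0\le v^Tr^k=O(\mu_k).
$$

In both cases $\theta=O(\mu)$, so the right-hand side of (14) is $O(\mu+\mu\|d\|)$. For large $k$, Lemma 3.1 then yields first $\|d\|\le1$ and next $\|d\|^2=O(\mu)$. By (13), we also have $G(z)\ge(\lambda^*)^Ty-O(\mu)$. Substitution in (14) gives

$$
\theta\lambda^T\bar y+(1-\theta)\big((\lambda^*)^Ty+\lambda^Ty^*\big)=O(\mu),
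$$

which implies the remaining bounds. ∎

Theorem 2.3(i) follows from Theorem 3.4 and Lemma 3.5.

## 4. An $O(\|\lambda\|^2\mu)$ Estimate for the Affine-Scaling Step

The matrix $H(\lambda)$ may be unbounded along the iterates, so we need a linear estimate that is uniform in $\lambda$. We use the following theorem of Stewart [10] and Todd [11]: if $F$ has full column rank, then $(F^TWF)^{-1}F^TW$ is bounded as $W$ ranges over the positive diagonal matrices. Its extension to weighted sums of semidefinite matrices is discussed by Forsgren and Sporre [2].

**Lemma 4.1.** *For each $c>0$ there is a constant $C_2$ such that*

$$
\|h\|\le C_2\big(\|A_{\mathcal B}h\|+\|PH(\lambda)h\|\big)
$$

*for all $h\in\mathbb R^n$ and all $\lambda>0$ with $\lambda_i\ge c$ for $i\in\mathcal B$.*

*Proof.* The claim is clear if $\ker A_{\mathcal B}=\{0\}$. Otherwise, let the columns of $Z$ be an orthonormal basis of this kernel. Let $S$ be the symmetric part of $H=H(\lambda)$. It is a sum of fixed positive semidefinite matrices with weights $1,\lambda_1,\dots,\lambda_m$. Hence $S=R^TWR$, with $R$ fixed and $W$ positive diagonal. By Assumption 5, $Z^TSZ\succeq c'I$ for some $c'>0$ independent of $\lambda$.

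Put $b=(I-P)h$ and $h'=b-Z(Z^TSZ)^{-1}Z^TSb$. The quoted theorem with $F=RZ$ gives

$$
\|h'\|=O(\|b\|)=O(\|A_{\mathcal B}h\|).
$$

Since $PSh'=0$ and $h-h'\in\ker A_{\mathcal B}$, we have

$$
c'\|h-h'\|^2\le(h-h')^TH(h-h')=(h-h')^T\big(PHh-(H-S)h'\big).
$$

The matrix $H-S$ does not depend on $\lambda$, and the result follows. ∎

**Theorem 4.2.** *Given $C_1$, there is $\bar\eta>0$ such that, for all $w\in\Omega$ satisfying (17) and $\eta\le\bar\eta$, the affine-scaling step satisfies*

$$
(\Delta z,\Delta y)=O(\mu),\qquad \Delta\lambda=O(\eta).
$$

*Proof.* By (5) and (17), the components of $\lambda_{\mathcal B}$ and $y_{\mathcal N}$ are at least $\gamma_{\min}/C_1$, so Lemma 4.1 applies. We use repeatedly that $\mu\le L\mu\le\eta$ is small.

We first show that $d=O(\mu)$. From (17),

$$
A_{\mathcal B}d=g_{\mathcal B}(z)+O(\|d\|^2)=O(\mu).
$$

Assumption 4 gives

$$
f=A^T(\lambda-\lambda^*)+H(\lambda)d+O(L\|d\|^2).
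$$

Since $L\|d\|=O(\eta^{1/2})$, it follows that $PH(\lambda)d=O(\mu+\eta^{1/2}\|d\|)$. Lemma 4.1 now yields $d=O(\mu)$. Consequently

$$
Dg=A+O(\mu),\qquad D_zf=H(\lambda)+O(L\mu).
$$

Define

$$
s=\mu+\|\Delta z\|,\qquad u=\Lambda_{\mathcal B}^{-1}\Delta\lambda_{\mathcal B},\qquad U=\|u\|,
$$

so that $\|\Delta\lambda_{\mathcal B}\|\le LU$. The second block row of (3) gives $\Delta y=O(s)$, and the third then gives $\Delta\lambda_{\mathcal N}=O(\mu+\mu s)$. For the indices in $\mathcal B$, these two rows yield

$$
Y_{\mathcal B}u=g_{\mathcal B}+Dg_{\mathcal B}\Delta z=A_{\mathcal B}(d+\Delta z)+O(\mu s). \tag{18}
$$

In particular, $A_{\mathcal B}(d+\Delta z)=O(\mu U+\mu s)$. The first block row becomes

$$
H(\lambda)\Delta z+A_{\mathcal B}^T\Delta\lambda_{\mathcal B}=O(\mu+L\mu s+L\mu U). \tag{19}
$$

Multiply (19) by $P$, apply Lemma 4.1 to $\Delta z$, and absorb the term $L\mu s$. The result is

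$$
s=O(\mu+L\mu U). \tag{20}
$$

To bound $U$, take the inner product of (18) with $\Delta\lambda_{\mathcal B}$:

$$
\gamma_{\min}\mu U^2\le\Delta\lambda_{\mathcal B}^TY_{\mathcal B}u=(A_{\mathcal B}^T\Delta\lambda_{\mathcal B})^T(I-P)(d+\Delta z)+O(LU\mu s).
$$

By (19), $A_{\mathcal B}^T\Delta\lambda_{\mathcal B}=O(Ls+L\mu U)$. By (18), $(I-P)(d+\Delta z)=O(\mu U+\mu s)$. Therefore

$$
U^2=O(LsU+Ls^2+L\mu U^2),
$$

which implies that $U=O(Ls)$. Now (20) reads $s=O(\mu+\eta s)$. We conclude that $s=O(\mu)$ and $U=O(L\mu)$, and the stated bounds follow. ∎

**Corollary 4.3.** *Let $w\in\Omega_t$ satisfy (17), and suppose that $\alpha^0$ in (6) is positive. If $\eta$ is below a positive threshold independent of $t$, then the affine-scaling step satisfies $w(\alpha^0)\in\Omega_{t+1}$ and*

$$
\tfrac12(1-\alpha^0)\mu\le\mu(\alpha^0)\le\sqrt2\,(1-\alpha^0)\mu .
$$

*Proof.* By Assumption 4 and Theorem 4.2,

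$$
f(\alpha)-(1-\alpha)f=O(L\|\Delta z\|^2+\|\Delta\lambda\|\,\|\Delta z\|)=O(\eta\mu).
$$

The other two remainders in (10) are also $O(\eta\mu)$. For $0\le\alpha\le\alpha^0$ we have $\eta\le\eta^{1-\hat\tau}\bar\gamma^t(1-\alpha)$. Hence there is $\epsilon=O(\eta^{1-\hat\tau}\bar\gamma^t)$ such that

$$
\begin{gathered}
\lambda_i(\alpha)y_i(\alpha)\ge(\gamma(t)-\epsilon)(1-\alpha)\mu,\qquad |\mu(\alpha)-(1-\alpha)\mu|\le\epsilon(1-\alpha)\mu,\\
\max(\|f(\alpha)\|,\|r(\alpha)\|)\le(\beta(t)+\epsilon)(1-\alpha)\mu .
\end{gathered}
$$

The gaps $\gamma(t)-\gamma(t+1)$ and $\beta(t+1)-\beta(t)$ are at least a fixed positive multiple of $\bar\gamma^t$, so they absorb $\epsilon$ when $\eta$ is small. Positivity of $(\lambda(\alpha),y(\alpha))$ follows by continuity, because the products stay positive. ∎

*Proof of Theorem 2.1.* By Theorem 3.4, $\mu_k\to0$, so Lemma 3.5 applies. Conditions (6) and (7) force $\alpha_k<1$, and thus $\theta_{0k}>0$. Define

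$$
V_k=\begin{cases}\mu_k&\text{if a Slater point exists,}\\ \mu_k(1+\mu_k^2/\theta_{0k}^2)&\text{otherwise.}\end{cases}
$$

Then $\eta_k=O(V_k)$. With $t_k$ denoting the value of $t$ at iteration $k$, we claim that $V_k^{\hat\tau}/\bar\gamma^{t_k}\to0$.

Consider a safe step, and put $q=\mu_{k+1}/\mu_k$. By (7), $1-\alpha_k\ge q^{1/p}$. Hence $V_{k+1}\le q^\nu V_k$, where $\nu=1$ if a Slater point exists and $\nu=3-2/p>0$ otherwise.

A fast step requires $\alpha^0>0$, that is, $\eta_k^{\hat\tau}<\bar\gamma^{t_k}$. Corollary 4.3 therefore covers all but finitely many fast steps. At these steps $\mu_k/\theta_{0k}$ grows by a factor of at most $\sqrt2$, so $V_{k+1}\le2\rho V_k$. Thus $V_k^{\hat\tau}/\bar\gamma^{t_k}$ is multiplied by at most

$$
(2\rho)^{\hat\tau}/\bar\gamma<2^{\hat\tau-1}<1 .
$$

This proves the claim if there are infinitely many fast steps. If there are finitely many, the claim follows from the bound for safe steps and $\mu_k\to0$.

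Consequently $\eta_k\to0$, and the number $\alpha^0$ in (6) tends to one. By Corollary 4.3, every step with $k$ large is a fast step of length $\alpha^0$, and $\mu_{k+1}/\mu_k\to0$. From then on, $V_k$ decreases geometrically. Theorem 4.2 gives $\Delta w^k=O(V_k)$, so $w^k$ converges to a point $\hat w$. By (5) and (17), this point is a strictly complementary solution.

The multipliers are now known to be bounded, so $\eta_k\asymp\mu_k$. It follows that $\|w^k-\hat w\|=O(\mu_k)$ and $\mu_{k+1}\asymp\mu_k^{1+\hat\tau}/\bar\gamma^{t_k}$. Since $t_k\le k=o(|\log\mu_k|)$, taking logarithms completes the proof. ∎

## 5. Two Examples

### 5.1. Divergence of the Multipliers

We prove Theorem 2.2. For problem (11),

$$
f=1+\lambda_1x-\lambda_2,\qquad r_1=y_1+\tfrac12x^2,\qquad r_2=y_2-x .
$$

Define

$$
\ell=\lambda_1,\quad a=\ell\mu,\quad b=\ell^2\mu,\quad \omega_i=\lambda_iy_i/\mu,\quad \epsilon=|\omega_1-1|+|r_2|/\mu,
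$$

and note that $\omega_1+\omega_2=2$. Let $\delta>0$ be small. We call $w\in\Omega$ *trapped* if

$$
\epsilon\le\delta,\qquad a\le\delta,\qquad b\ge1/\delta .
$$

At a trapped point, $\ell=b/a\ge\delta^{-2}$ and $\mu=a^2/b\le\delta^3$. In this subsection the constants in $O(\cdot)$ depend only on $\beta_{\max}$.

Let $\mathcal U$ consist of the interior points of $\Omega_0$ with $\epsilon<\delta/2$, $a<\delta/2$, and $b>2/\delta$. To see that $\mathcal U$ is nonempty, take $\mu$ small and $\ell=\mu^{-3/4}$. Let $x>0$ solve $1+\ell x=\mu/x$, and set $y_1=\mu/\ell$, $y_2=x$, and $\lambda_2=\mu/x$. Then $f=0$, $\epsilon=0$, and $r_1=o(\mu)$.

*The step at a trapped point.* We have $\lambda_2=1+\omega_2a/\lambda_2-\ell r_2-f$. This gives first $\lambda_2\ge1-O(\delta)$ and then $\lambda_2=1+O(\delta)$. Hence

$$
x/y_2=1+O(\epsilon),\qquad \ell x=a(1+O(\delta)),\qquad x^2/y_1=a(1+O(\delta)).
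$$

With $u_i=\Delta\lambda_i/\lambda_i$ and $\xi=\Delta x/x$, eliminating $\Delta y$ from (3) leaves

$$
\lambda_2u_2=f+\ell x(u_1+\xi),\qquad u_1=\frac\sigma{\omega_1}+\frac{x^2}{y_1}\Big(\frac12+\xi\Big),\qquad \frac x{y_2}(1+\xi)=\frac\sigma{\omega_2}-u_2 . \tag{21}
$$

The coefficient matrix of (21) is within $O(\delta)$ of a fixed nonsingular matrix. Put $\zeta=\frac12-\sigma$. Substituting $(\sigma,0,\sigma-1)$ for the unknowns leaves defects of size $O(\epsilon+\mu+a\zeta)$, so

$$
(u_1,u_2,\xi)=(\sigma,0,\sigma-1)+O(\epsilon+\mu+a\zeta). \tag{22}
$$

In particular, $\Delta\lambda_i\Delta y_i=O(\mu)$, and

$$
\mu(\alpha)=\mu\big(1-\alpha(1-\sigma)+O(\alpha^2)\big),\qquad f(\alpha)=(1-\alpha)f+\alpha^2\ell x\,u_1\xi . \tag{23}
$$

Suppose that $\sigma=0$. The middle equation of (21) gives $u_1=-a(\frac12+O(\delta))$, so the last term in (23) is $\alpha^2a^2(\frac12+O(\delta))$. If $w(\alpha)\in\Omega$, this term is $O(\mu)$, and thus $\alpha^2=O(1/b)=O(\delta)$. But then $\mu(\alpha)>\rho\mu$. No fast step can leave a trapped point.

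Suppose now that $w^j$ is trapped and $\sigma_j\in[\frac13,\frac12]$. Then $u_1\in[\frac14,1]$ and $\ell x\,u_1\xi\le-a/5$. Put $s_j=f^j/\mu_j$, so that $|s_j|\le\beta_{\max}$. From (23),

$$
\alpha_j^2\ell_j\le5(s_j-s_{j+1})+O(\alpha_j). \tag{24}
$$

Hence $\alpha_j=O(\delta)$. Since $r_2(\alpha)=(1-\alpha)r_2$, relations (10), (22), and (23) give

$$
\begin{aligned}
\log(\ell_{j+1}/\ell_j)&=\alpha_j\sigma_j+O\big(\alpha_j(\epsilon_j+\mu_j+a_j\zeta_j)+\alpha_j^2\big),\\
\log(\mu_{j+1}/\mu_j)&=-\alpha_j(1-\sigma_j)+O(\alpha_j^2),\\
\epsilon_{j+1}&\le(1-\alpha_j/4)\epsilon_j+O(\alpha_j^2).
\end{aligned} \tag{25}
$$

*All iterates are trapped.* Let $w^0\in\mathcal U$, and assume that $w^0,\dots,w^{k-1}$ are trapped. Unmarked sums below run over $j<k$.

The sequence $\ell_j$ increases, and $\alpha_j/\ell_j\le8(1/\ell_j-1/\ell_{j+1})$. Dividing (24) by $\ell_j$ and summing by parts, we obtain

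$$
\sum\alpha_j^2=O(1/\ell_0)=O(\delta^2).
$$

The last two lines of (25) then give

$$
\epsilon_k+\tfrac14\sum\alpha_j\epsilon_j\le\epsilon_0+O(\delta^2)\le\delta,\qquad \sum\alpha_j\mu_j=O(\mu_0)=O(\delta).
$$

Adding the first two lines of (25), we find that

$$
\log(a_{j+1}/a_j)\le-\alpha_j\zeta_j+O\big(\alpha_j(\epsilon_j+\mu_j)+\alpha_j^2\big).
$$

Hence $a_i\le2a_0\exp(-\sum_{j<i}\alpha_j\zeta_j)$ for $i\le k$. It follows that $a_k\le\delta$ and $\sum\alpha_j\zeta_ja_j=O(\delta)$.

All error terms in (25) therefore sum to $O(\delta)$, and

$$
\log\frac{\ell_k}{\ell_0}=\sum\alpha_j\sigma_j+O(\delta),\qquad \log\frac{\mu_k}{\mu_0}=-\sum\alpha_j(1-\sigma_j)+O(\delta). \tag{26}
$$

Because $\sigma_j\ge\frac13$, we conclude that

$$
\log(b_k/b_0)=\sum\alpha_j(3\sigma_j-1)+O(\delta)\ge-\log2 .
$$

Thus $w^k$ is trapped, and the induction is complete.

*The rates.* Multiplying (24) by $\ell_j$ and summing by parts gives $\sum\alpha_j^2\ell_j^2=O(\ell_k)$. By the Cauchy–Schwarz inequality,

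$$
(\ell_k-\ell_0)^2\le\Big(\sum\alpha_j\ell_j\Big)^2=O(k\ell_k).
$$

Hence $\ell_k\le2\ell_0+O(k)$. Together with $\ell_k^2\mu_k\ge1/\delta$, this proves the assertions for arbitrary step lengths.

For the original algorithm, the remainders in (10) are $O(\alpha^2\ell\mu)$ at trapped points, while the margins in the safe tests are at least a positive multiple of $\alpha\mu$. Backtracking therefore gives $\alpha_k\ge c/\ell_k$ for some $c>0$. Thus $\ell_{k+1}-\ell_k\ge c/4$, and $\ell_k\asymp k$. For constant $\sigma$, (26) yields $\mu_k\asymp\ell_k^{-(1-\sigma)/\sigma}$. ∎

The derivation of (21) and (22) used only that $\epsilon$, $a$, and $\mu$ are at most $\delta$. For $\sigma=0$ it gives $\Delta\lambda_1=-(\frac12+O(\delta))\lambda_1^2\mu$. Taking $\ell=\mu^{-1/4}$ in the points constructed above shows that the bound on $\Delta\lambda$ in Theorem 4.2 is attained.

### 5.2. Divergence of the Primal Iterates

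We prove Theorem 2.3(ii).For problem (12), the relations $\lambda=1$ and $y=v=\mu$ are preserved by every step, and

$$
x(\alpha)=x-\tfrac12\alpha\sinh2x,\qquad \mu(\alpha)=(1-\alpha(1-\sigma))\mu .
$$

The only safe test that can fail is $|\tanh x(\alpha)|\le\beta(t)\mu(\alpha)$. We show that the algorithm behaves as though the left-hand side were equal to one.

Put $b_0=\beta_{\min}\mu_0\in(1,2)$ and $q_j=1-(1-\sigma)\alpha^0\chi^j$. For a finite, possibly empty, sequence $J=(j_1,\dots,j_l)$ of nonnegative integers, let $|J|=\sum_i(j_i+1)$ and $q_J=\prod_iq_{j_i}$. Then $\sum_J3^{-|J|}=2$.

For $c\le\frac12$, the inequality

$$
|b_0q_J-1|\ge c\,3^{-|J|} \tag{27}
$$

can fail only if $q_J>\frac14$. It therefore fails on a set of $b_0$ of measure at most $8c\,3^{-|J|}$. Summing over $J$, we see that for almost every $b_0$ there is $c>0$ such that (27) holds for all $J$. Fix such a $b_0$.

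Define $b_{k+1}=b_kq_{j_k}$, where $j_k$ is the least $j$ with $b_kq_j>1$, and put $N_k=\sum_{i<k}(j_i+1)$. By (27),

$$
b_kq_j\ge1+c\,3^{-N_k}-2\chi^j .
$$

Hence $j_k=O(N_k+1)$, and $N_k$ grows at most exponentially. Using (27) again, we find $M\ge2$ such that

$$
\alpha^0\chi^j\ge\exp(-M^{k+1}),\qquad |b_kq_j-1|\ge\exp(-M^{k+1})\qquad(k\ge0,\ 0\le j\le j_k). \tag{28}
$$

Let $|x^0|\ge M$ be so large that $\frac12\exp(-X)\sinh2X-X\ge MX$ for all $X\ge|x^0|$. We prove by induction that

$$
t_k=0,\qquad \beta_{\min}\mu_k=b_k,\qquad |x^k|\ge M^k|x^0| .
$$

If these relations hold at iteration $k$, then every $\alpha\ge\exp(-M^{k+1})$ gives $|x(\alpha)|\ge M|x^k|$. For such $\alpha$,

$$
1-\exp(-M^{k+1})<|\tanh x(\alpha)|<1. \tag{29}
$$

An accepted fast step would have $\alpha\ge1-\rho>\frac34$ and $|\tanh x(\alpha)|\le(1+\bar\gamma)\rho b_k<\frac34$, contrary to (29). The step is therefore safe. By (28) and (29), a trial with $j\le j_k$ passes exactly when $b_kq_j>1$. Hence $\alpha_k=\alpha^0\chi^{j_k}$, which completes the induction. Since $b_k>1$ for all $k$, the result follows. ∎

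## 6. Conclusions

Under strict complementarity and our other standing assumptions, the unregularized primal-dual step supports global and superlinear convergence whatever the dependence among the active gradients. It suffices to center with $\sigma\le\sigma_{\max}<\frac13$ and to choose step lengths by (6)–(8). For $\sigma\in[\frac13,\frac12]$, the multipliers can grow fast enough to block every fast step, and then even linear convergence is lost.

The negative result concerns methods whose iterates remain in $\Omega$. The positive result without a Slater point concerns the modified step-length rules. Theorem 2.3(ii) shows that the original rules do not suffice for general data. We have not determined whether they suffice for polynomial data when $\sigma<\frac13$ and there is no Slater point.
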